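# Perfect quantum communication with superpositions of trajectories in entangled environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle sent along a superposition of paths can deliver its internal state intact even when every path is noisy, provided that the noise on different paths is correlated. Here we determine which noise can be removed in this way when each path has its own environment. For any finite number of paths, and for environments of any dimension in any joint state, perfect transmission is possible only if the channel on every path is random-unitary. Conversely, every random-unitary channel becomes noiseless with suitable classically correlated environments. When the dimension of each local environment is bounded, the characterisation extends to asymptotically perfect transmission through an unlimited number of paths. In contrast, every channel can be made noiseless with a single, suitably coupled environment visited at a superposition of times.

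## I. Introduction

The noise on a transmission line is normally summarised by a quantum channel. This summary becomes incomplete when a particle explores several lines in superposition, because the interference between the lines depends on how each of them acts on its surroundings [1, 2]. The interference can filter errors [3] and can carry information through channels of zero capacity [4].

Chiribella and Kristjánsson built a Shannon theory around these effects [5]. In their model the message is written in the internal state of a particle, the path is prepared in a fixed state, and the receiver acts jointly on both. The environments on different paths may share a quantum state. With independent environments, finitely many noisy lines never produce a noiseless channel [6], although some examples become noiseless in the limit of infinitely many lines [5]. With correlated noise, perfect transmission can occur already for two paths [6–8].

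These results leave open *which* channels can be made noiseless by correlations between separated environments. The correlated depolarising and Pauli channels of Refs. [6, 8] are mixtures of unitary gates, and their correlations are classical. Entangled environments offer many more possibilities. Their entanglement can affect the interference of a single particle [9], and Ref. [5] showed that they nevertheless cannot erase the message while leaving the path untouched. To our knowledge, no general limit on perfect communication with such environments has been established.

This paper shows that the channels in question are exactly the random-unitary ones (Theorem 1). The environments may be infinite-dimensional and arbitrarily entangled, and the paths may have different interactions and different weights. For local environments of bounded dimension, we also prove an approximate version that is uniform in the number of paths (Theorem 2).

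The closest analogue is the theorem of Gregoratti and Werner [10], by which random-unitary channels are exactly those that can be corrected after a measurement on the environment. Our converse construction transfers their protocol to the path. Our impossibility proof needs a different argument, because the path collects information coherently. Indeed, with a single environment visited at different times, the path can be used to correct *every* channel (Proposition 1). The obstruction is therefore spatial separation itself.

The paper is organised as follows. Section II fixes the model, and Section III presents the two theorems. Section IV compares them with correlations in time, and characterises the noise that can leave the path untouched. Section V concludes. The longer proofs are in the Appendices.

## II. Framework

### A. Paths with local environments

We use the spatially correlated model of Ref. [5]. A particle has a message system $M$ of finite dimension $d$, and a path system $P$ with basis $|1\rangle,\dots,|N\rangle$. On path $k$, the message interacts with an environment $E_k$ through a unitary $V_k$, and the other environments remain unchanged.

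Adding a purifying system, we take the joint state of the environments to be a unit vector $\Phi$ in a Hilbert space $\mathcal H$. Its marginal on $E_k$ is denoted by $\tau_k$. A particle confined to path $k$ experiences the channel

$$\mathcal A_k(\rho)=\operatorname{Tr}_{E_k}\big[V_k(\rho\otimes\tau_k)V_k^\dagger\big].$$

The path is prepared in the state $\sum_k\sqrt{p_k}\,|k\rangle$, with all $p_k>0$. This entails no loss of generality: phases can be absorbed in the $V_k$, and the receiver can simulate a mixed path state by partially dephasing the path. The *effective channel* from $M$ to $M\otimes P$ is obtained by discarding the environments from the isometry

$$\psi\longmapsto\sum_k\sqrt{p_k}\;|k\rangle\otimes V_k(\psi\otimes\Phi). \tag{1}$$

### B. Perfect protocols

**Definition 1.** A *protocol* consists of the above data and a decoding channel from $M\otimes P$ to $M$. Its fidelity $\mathsf F$ is the entanglement fidelity of the resulting channel on $M$, for a maximally entangled input. The protocol is *perfect* if $\mathsf F=1$.

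We will use the standard fact that a perfect decoder exists if and only if the final state of the environments is independent of the message [11].

A channel is *random-unitary* if it is a convex combination of unitary channels. Such channels form a compact convex set, and we write $\Delta(\mathcal A)$ for the diamond-norm distance of $\mathcal A$ from this set.

## III. Perfect communication through separated environments

### A. Finitely many paths

**Theorem 1.**

1. *In every perfect protocol, all the channels $\mathcal A_1,\dots,\mathcal A_N$ are random-unitary. This holds for environments of arbitrary dimension in an arbitrary joint state.*
2. *For every random-unitary channel $\mathcal A$ there is a perfect protocol with $\mathcal A_1=\dots=\mathcal A_N=\mathcal A$, using $N\le d^4$ paths and classically correlated finite-dimensional environments.*

For the second statement, write $\mathcal A=\sum_{j=1}^Nq_j\,U_j\cdot U_j^\dagger$, with $N\le d^4$ by Carathéodory's theorem. Give every environment a copy of a label $j$ drawn with probability $q_j$, and choose

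$$V_k=\sum_j e^{2\pi ijk/N}\,U_j\otimes|j\rangle\langle j|,\qquad p_k=1/N .$$

A Fourier measurement of the path reveals $j$, and the receiver undoes $U_j$.

The first statement is proven in Appendix A. The idea is that a perfect decoder supplies many sums of local operators that annihilate $\Phi$. Since different environments commute, the commutator of two such sums is again a sum of local operators that annihilates $\Phi$. Non-commutativity on a path uses up at least one dimension of the decoder's resources, and the decoder has exactly one dimension per path. Hence the noise is classical, except for channels with at most two Kraus operators, which can be treated directly.

### B. Asymptotically many paths

An exact impossibility may disappear when $N\to\infty$. For instance, independent dephasing channels become noiseless in this limit [5], despite the finite-$N$ result of Ref. [6]. For devices of bounded size, the limit does not enlarge the set found in Theorem 1.

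**Theorem 2.** *For all integers $d,d_E$ and every $\delta>0$, there exists $\epsilon>0$ with the following property. Every protocol with $\dim E_k\le d_E$ for all $k$ and with $\mathsf F\ge1-\epsilon$ satisfies*

$$\sum_k p_k\,\Delta(\mathcal A_k)\le\delta .$$

*The number $\epsilon$ does not depend on $N$, on the weights $p_k$, or on the joint state of the environments.*

The proof is in Appendices B and C. It uses compactness and gives no explicit value of $\epsilon$. The theorem limits the $N$-path quantum capacities introduced in Ref. [5], extended here to correlated environments whose joint state is prepared afresh for each particle.

**Corollary 1.** *Let $\mathcal A$ be a channel that is not random-unitary, and fix $d_E$. There exists $\gamma>0$ such that every effective channel with $\mathcal A_k=\mathcal A$ and $\dim E_k\le d_E$ for all $k$ has quantum capacity at most $\log_2d-\gamma$, whatever the number of paths.*

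The corollary is proven in Appendix D.

### C. Examples

A qubit amplitude damping channel with non-zero damping is not unital, and so it is not random-unitary. By Theorem 1, a single path of non-zero weight carrying this noise rules out perfect transmission, no matter what happens on the other paths.

Unitality is not sufficient either. The qutrit channel $\rho\mapsto(I\operatorname{Tr}\rho-\rho^T)/2$ is unital but not random-unitary [12], and it is subject to the same conclusion. On the other hand, the completely depolarising channel, which transmits no information on a definite path, can be made noiseless.

## IV. Comparison with other effects of correlations

### A. Correlations in time

Suppose now that the alternatives $k$ are different times at which the particle visits the *same* environment. As in Ref. [5], the environment does not evolve while the particle is absent. Equation (1) still applies, but all the $V_k$ act on one system.

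**Proposition 1.** *For every channel $\mathcal A$ with $r$ Kraus operators, there is a perfect protocol with $r^2$ visiting times and one $r$-dimensional environment, in which the particle experiences $\mathcal A$ at every definite time.*

**Proof.** Take a unitary dilation $V$ of $\mathcal A$ with an $r$-dimensional environment. Let $V_k=(I\otimes W_k)V$, where the $W_k$ are the $r^2$ Weyl operators, and use uniform weights. The environment ends in the state $I/r$ for every message. ∎

For example, amplitude damping can be removed with four visiting times, while no finite number of separated paths can remove it.

### B. Noise that leaves the path untouched

Call $\mathcal A$ *transparent on $N$ paths* if separated environments can produce the evolution $\mathcal A\otimes\mathcal I_P$. Ref. [5] showed that, on two paths, random-unitary channels are transparent and pure erasure is not. The full answer involves *catalytic* channels [13], namely those with a unitary dilation that returns the environment to its initial marginal state for every input.

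**Proposition 2.** *Allow environments of arbitrary dimension. A channel is transparent on two paths if and only if it is catalytic. For every $N\ge3$, it is transparent on $N$ paths if and only if it is random-unitary.*

The proof is in Appendix D. The case $N\ge3$ uses a monogamy argument familiar from three-prover interactive proofs [14].

The two classes differ, as a known Clifford construction shows [15]. Let $\mathbf n_1,\dots,\mathbf n_6$ be the unit vectors $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i<j$, in $\mathbb R^3$. Let two environment qubits share a singlet, and couple the two paths through $\pm\sum_j|j\rangle\langle j|\otimes\mathbf n_j\cdot\boldsymbol\sigma$. The two interactions have the same action on the singlet, so the resulting channel is transparent.

Its Kraus operators have the form $\operatorname{diag}(\mathbf z\cdot\mathbf n_j)$ with $\mathbf z\in\mathbb C^3$. None is unitary, since that would require $\operatorname{Re}\mathbf z\mathbf z^\dagger=I_3$, and the left side has rank at most two. Thus entanglement can preserve perfect two-path coherence for noise that, by Theorem 1, no number of paths can correct exactly.

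## V. Conclusions

Correlations between separated environments allow a finite superposition of paths to remove precisely the random-unitary noise. Entanglement adds no channel to this set, although it enlarges the set of channels compatible with full two-path coherence. A single environment with memory can remove any noise. Perfect transmission of a particle therefore separates spatial from temporal correlations for every channel that is not random-unitary.

We have not determined whether the bound on the local dimension can be dropped from Theorem 2. It is also open whether entanglement can improve the optimal fidelity when perfect transmission is impossible.

## Appendix A: Proof of Theorem 1

### 1. The decoder as an operator

Equip the matrix space $\mathbb M_d$ with the inner product $\langle a,b\rangle=\operatorname{Tr}[a^\dagger b]/d$ and norm $|a|$. Define

$$v_k(a)=\tfrac1d\operatorname{Tr}_M[(a\otimes I)V_k].$$

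Then $\|v_k(a)\|\le|a|$, and $V_k=\sum_aa^\dagger\otimes v_k(a)$ for any orthonormal basis of $\mathbb M_d$.

Let $\mathcal X=\bigoplus_{k=1}^N\mathbb M_d$. For $\alpha\in\mathcal X$, put $v(\alpha)=\sum_kv_k(\alpha_k)$, and define $G\ge0$ by $\langle\alpha,G\alpha\rangle=\|v(\alpha)\Phi\|^2$. Unitarity gives $\operatorname{Tr}G_{kk}=1$.

We fix an orthonormal basis in each summand, write "$a\in k$" for its elements, and take transposes in this basis. A list of numbers such as $p=(p_k)$ is regarded as a block-scalar operator on $\mathcal X$. The Hilbert–Schmidt norm is $\|\cdot\|_2$.

Write the Kraus operators of the decoder as $\sum_kD_{mk}\otimes\langle k|$, so that

$$\sum_mD_{mk}^\dagger D_{ml}=\delta_{kl}I. \tag{A1}$$

With $\mathbf D_m=(D_{mk})_k\in\mathcal X$, define

$$Q=\sum_m|\mathbf D_m\rangle\langle\mathbf D_m|,\qquad L=I-Q .$$

Condition (A1) is linear in $Q$. It therefore holds for every rank-one decomposition of $Q$, and of its compression to any set of paths.

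**Lemma 1.** *One has $0\le Q\le I$, $\operatorname{Tr}Q_{kk}=1$, and $1-\mathsf F=\operatorname{Tr}[G\sqrt p\,L\sqrt p]$.*

**Proof.** Summing over the Weyl operators $W$ and using (A1), we get

$$\sum_{W,m}|\langle W\mathbf D_m,\alpha\rangle|^2=\sum_m\Big|\sum_k\alpha_kD_{mk}^\dagger\Big|^2=|\alpha|^2 .$$

The terms with $W=I$ add up to $\langle\alpha,Q\alpha\rangle$, so $Q\le I$. The trace of $Q_{kk}$ follows from (A1). Finally, the Kraus formula for the entanglement fidelity gives $\mathsf F=\sum_m\|v(\sqrt p\,\mathbf D_m)\Phi\|^2$, while $\operatorname{Tr}[Gp]=1$. ∎

### 2. Commuting entries

We use Athavale's theorem [16]: commuting operators $T_i$ with $\sum_iT_i^\dagger T_i=I$ are the restrictions of commuting normal operators to a common invariant subspace.

**Lemma 2.** *Let $V$ be an isometry on $\mathbb C^d\otimes\mathcal K$ whose entries $V_{ij}$ commute. For every state of $\mathcal K$, the induced channel on $\mathbb C^d$ is random-unitary.*

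**Proof.** By convexity, consider a pure state $\varphi$. Apply Athavale's theorem to the operators $V_{ij}/\sqrt d$. The spectral theorem gives a probability measure $\mu$ on matrices $U$ such that $\langle f(V)\varphi|g(V)\varphi\rangle=\int\bar fg\,d\mu$ for all polynomials $f,g$ in the entries. In particular, the channel is $\int U\cdot U^\dagger\,d\mu$.

Since $V$ is an isometry, $\int\bar fg\,(U^\dagger U-I)\,d\mu=0$. Each entry of $U^\dagger U-I$ is itself a sum of products $\bar fg$. Hence $U$ is unitary almost everywhere. ∎

### 3. Proof of the first statement

Suppose that $\mathsf F=1$. By Lemma 1,

$$v(\sqrt p\,L\alpha)\Phi=0\qquad\forall\alpha\in\mathcal X. \tag{A2}$$

If $a\in\ker Q_{kk}$, then $La=a$, and so $v_k(a)\Phi=0$. Hence $\mathcal A_k$ has at most $\operatorname{rank}Q_{kk}$ independent Kraus operators. If this rank is one, $\mathcal A_k$ is unitary.

Assume from now on that the rank is at least two. Since $\operatorname{Tr}Q_{kk}=1$, the block $L_{kk}$ is invertible. By (A2), each vector $v_k(a)\Phi$ can then be obtained from $\Phi$ by acting only on the other environments. It follows that the support $\mathcal K$ of $\tau_k$ is invariant under all $v_k(a)$. Thus $V_k$ restricts to an isometry on $\mathbb C^d\otimes\mathcal K$.

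*Rank at least three.* Fix $\xi\in\mathcal H$. Let $C=\bigoplus_lC_l$ be the antisymmetric matrix with entries $p_l\langle\xi|[v_l(a),v_l(b)]|\Phi\rangle$ for $a,b\in l$. Different environments commute, so (A2) gives $L^TCL=0$. Expanding $\operatorname{Tr}[C^\dagger L^TCL]$ and using antisymmetry, we obtain

$$0=\sum_l\Big(\operatorname{Tr}[C_l^\dagger C_l]-2\operatorname{Tr}[C_l^\dagger C_lQ_{ll}]\Big)+\operatorname{Tr}[C^\dagger Q^TCQ]. \tag{A3}$$

The last term is non-negative. The non-zero singular values of an antisymmetric matrix come in pairs, so

$$C_l^\dagger C_l\le\tfrac12\operatorname{Tr}[C_l^\dagger C_l]\,I. \tag{A4}$$

Since $\operatorname{Tr}Q_{ll}=1$, every bracket in (A3) is non-negative, and therefore zero. If $C_k\ne0$, this forces $C_k$ to have rank two, with $Q_{kk}$ supported on its support. That is impossible when $\operatorname{rank}Q_{kk}\ge3$. Hence $C_k=0$ for every $\xi$, the entries of $V_k$ commute on $\mathcal K$, and Lemma 2 applies.

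*Rank two.* We may assume that $\mathcal A_k$ has two independent Kraus operators $A_0,A_1$. On $\mathcal K$, we can write $V_k=A_0\otimes s_0+A_1\otimes s_1$.

If the four products $A_m^\dagger A_n$ are linearly dependent, then $\mathcal A_k$ is not extreme [17]. It lies on a segment of channels whose Kraus operators belong to $\operatorname{span}\{A_0,A_1\}$. The endpoints of a maximal such segment have one Kraus operator each, so $\mathcal A_k$ is random-unitary.

If the products are independent, the isometry condition gives $s_m^\dagger s_n=\delta_{mn}I$. The final state of $E_k$ in (1) is

$$p_k\operatorname{Tr}_M\big[V_k(\rho\otimes\tau_k)V_k^\dagger\big]+(1-p_k)\tau_k .$$

In this state, the expectation of $s_ms_n^\dagger$ equals $p_k\operatorname{Tr}[\rho A_m^\dagger A_n]$ plus a constant. For a perfect protocol it cannot depend on $\rho$. Hence all the products are multiples of $I$, contradicting their independence. ∎

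## Appendix B: A lemma on dephasing channels

The following lemma handles the borderline case in Theorem 2. We use the fact that entrywise multiplication by a $3\times3$ correlation matrix is random-unitary [18].

**Lemma 3.** *Let $u_j=f_j+\mu_jx+\nu_jy$, $j=1,\dots,d$, be unitaries generating the $*$-algebra $\mathbb M_r$, where $f_j,\mu_j,\nu_j$ are scalars with $|\mu_j|^2+|\nu_j|^2=1$. Let $\tau$ be an invertible density matrix, and put $z=[x,y]$. The channel that multiplies $\rho_{ij}$ by $\operatorname{Tr}[\tau u_j^\dagger u_i]$ is random-unitary if either of the following holds:*

1. $[[x,z],z]=0$;
2. *for every $j$, the matrix $\tau^{-1/2}a_j\tau^{1/2}$ is normal, where $a_j=\bar\mu_jy-\bar\nu_jx$.*

**Proof.** The case $r=1$ is trivial. For $r\ge2$, the $u_j$ do not all commute, so $I,x,y$ are independent and no $u_j$ is a scalar. Relabel so that $I,u_1,u_2$ is a basis of their span, and write $u_j=\alpha_j+\beta_ju_1+\gamma_ju_2$.

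*Case $r>2$.* Suppose that $\alpha_j\beta_j\ne0$ for some $j$. Both $T=\alpha_j+\beta_ju_1$ and $u_2^\dagger T=u_2^\dagger u_j-\gamma_j$ are normal. Hence $T^\dagger T$ commutes with $u_1$ and $u_2$, and is a scalar. It follows that $u_1$ has at most two eigenvalues.

The same argument applies to $u_2$ if $\alpha_j\gamma_j\ne0$. After left multiplication by $u_1^\dagger$, it applies to $u_1^\dagger u_2$ if $\beta_j\gamma_j\ne0$. Two projectors cannot generate $\mathbb M_r$ for $r>2$. Therefore at least two of the three products $\alpha_j\beta_j$, $\alpha_j\gamma_j$, $\beta_j\gamma_j$ vanish for all $j$.

If the first two vanish, then every $\alpha_j$ is zero. The unitaries $u_1^\dagger u_j$ commute and define the same channel, which is therefore random-unitary.

Otherwise, possibly after exchanging $u_1$ and $u_2$, each $u_j$ is either a multiple of $u_2$ or of the form $\alpha_j+\beta_ju_1$. In the latter case the normalisation gives $|\beta_j|=1$. Then $|\alpha_j/\beta_j+\lambda|=1$ for two distinct eigenvalues $\lambda$ of $u_1$, leaving at most two values for $\alpha_j/\beta_j$. The $u_j$ thus take at most three values up to phases, and the fact quoted above applies.

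*Case $r=2$.* Take $x,y$ traceless and remove phases so that $u_j\in SU(2)$. These changes do not affect the hypotheses or the conclusion. In a suitable basis,

$$u_j=f_j+i(\zeta_j\sigma_++\bar\zeta_j\sigma_-),\qquad f_j\in\mathbb R,$$

and $x,y$ span the same space as $\sigma_+,\sigma_-$. Then $z$ is a non-zero multiple of $\sigma_z$, so condition 1 fails. Assume condition 2.

Traceless normal $2\times2$ matrices are multiples of Hermitian ones. Taking the commutator of two independent matrices $\tau^{-1/2}a_j\tau^{1/2}$, we find that $\tau^{-1/2}\sigma_z\tau^{1/2}$ is normal. Its eigenvalues are real, so it is Hermitian. Hence $\tau=\operatorname{diag}(t,1-t)$.

Write $a_j=\zeta_j'\sigma_++\zeta_j''\sigma_-$. The vectors $(\mu_j,\nu_j)$ and $(-\bar\nu_j,\bar\mu_j)$ are orthonormal, so both $|\zeta_j|^2+|\zeta_j'|^2$ and $|\zeta_j|^2+|\zeta_j''|^2$ are independent of $j$. Normality means $(1-t)|\zeta_j'|=t|\zeta_j''|$.

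If $t\ne1/2$, these relations make $|\zeta_j|$ constant, and hence also $|f_j|$. The Kraus operators can be taken proportional to $\operatorname{diag}(f_j)$, $\operatorname{diag}(\zeta_j)$ and $\operatorname{diag}(\bar\zeta_j)$. Each is a multiple of a unitary.

If $t=1/2$, the channel multiplies $\rho_{ij}$ by $\mathbf n_i\cdot\mathbf n_j$, where $\mathbf n_j=(f_j,\operatorname{Re}\zeta_j,\operatorname{Im}\zeta_j)$. Consider the real positive semidefinite forms $h$ on $\operatorname{span}\{\mathbf n_j\}$ with $\mathbf n_j^Th\,\mathbf n_j=1$ for all $j$. They form a compact convex set. This set contains the identity, and also the form $|\mu|^2+|\nu|^2$, which depends only on $\zeta$ and so has rank at most two.

Either the span has dimension at most two, or the line through these two forms expresses the identity as a mixture of forms of rank at most two. Each form of rank at most two is $\operatorname{Re}\mathbf z\mathbf z^\dagger$ for a complex vector $\mathbf z$. It gives the equal mixture of the unitary $\operatorname{diag}(\mathbf z\cdot\mathbf n_j)$ and its conjugate. ∎

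## Appendix C: Proof of Theorem 2

Consider a sequence of protocols with $\epsilon=1-\mathsf F\to0$. Enlarging the environments, assume $\dim E_k=d_E$. It suffices to show that $\sum_kp_k\Delta(\mathcal A_k)\to0$ along a subsequence. We suppress the sequence index, and in Steps 1–3 implicit constants depend only on $d$ and $d_E$.

Steps 1–3 show that a typical path obeys an approximate form of the relations in Appendix A. Steps 4 and 5 analyse the limit.

### Step 1. Grouping the paths

Put $t_{kl}=\|Q_{kl}\|_2$, so that $\sum_lt_{kl}^2\le1$. Join distinct paths $k,l$ into a *cell* if $t_{kl}$ exceeds both $t_{km}$ and $t_{lm}$ for every other path $m$. Each remaining path is a cell by itself. Write $Q_c$ for the compression of $Q$ to a cell $c$, and $p_c$ for the total weight of $c$.

Draw $k$ with probability $p_k$, and let $c$ be its cell, listed with $k$ first. Pass to a subsequence along which the law of $Q_c$ converges. Let $Z_c$ be the spectral projector of $Q_c$ for eigenvalues smaller than $\theta^4$.

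For fixed $\theta>0$, lower semicontinuity shows that $\liminf\mathbb E\operatorname{Tr}Z_c$ is at least the expected nullity of the limiting $Q_c$. Choose $\theta\to0$ so slowly that this remains true and that $\epsilon\le\theta^5$. In every joint limit in law, $Z_c$ is then almost surely the projector onto $\ker Q_c$.

### Step 2. Measuring a few environments

We remove correlations shared by many paths by measuring and conditioning, an idea used in Ref. [19].

Fix an informationally complete measurement on $\mathbb C^{d_E}$. Every operator $X$ then has an unbiased estimator, given by a function of the outcome with modulus $O(\|X\|)$. Select each path independently with probability $\theta$, measure the selected environments, and replace their interactions by the identity.

Let $\lambda$ record the selection and the outcomes. Denote the resulting state, operators and channels by $\Phi^\lambda$, $v^\lambda$ and $\mathcal A_k^\lambda$. Since $\mathbb E_\lambda\mathcal A_k^\lambda=(1-\theta)\mathcal A_k+\theta\mathcal I$, convexity reduces our task to proving

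$$\mathbb E_{k,\lambda}\,\Delta(\mathcal A_k^\lambda)\to0. \tag{C1}$$

Define the covariance operator $\Gamma$ by

$$\langle\alpha,\Gamma\alpha\rangle=\min_{\kappa\in\mathbb C}\|(v^\lambda(\alpha)-\kappa)\Phi^\lambda\|^2 .$$

Replacing the selected terms of $v(\alpha)$ by their estimators preserves the expectations of all cross terms. Thus $\mathbb E\,\Gamma\le G+O(\theta)I$, and Lemma 1 gives

$$\mathbb E\operatorname{Tr}[\Gamma\sqrt p\,L\sqrt p]=O(\theta). \tag{C2}$$

Next, let $S$ be the spectral projector of $G$ for eigenvalues larger than $\theta$. Let $\alpha$ be supported on one cell, and put $\beta=S\alpha$. With probability $O(\theta)$ a path of the cell is selected, and the variance is at most $2|\alpha|^2$.

Otherwise, choose $\kappa$ to be $\theta^{-1}$ times the sum of the estimators of $v_l(\beta_l)$ over the selected paths $l$. The mean squared error is at most $\|v(\alpha-\beta')\Phi\|^2+O(|\beta|^2/\theta)$, where $\beta'$ is $\beta$ with its components in the cell deleted. Since $\|v(\alpha-\beta')\Phi\|\le\sqrt\theta\,|\alpha|+\sqrt2\,|\beta|$, we obtain

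$$\mathbb E\langle\alpha,\Gamma\alpha\rangle\le O(\theta)|\alpha|^2+O(1/\theta)\langle\alpha,S\alpha\rangle. \tag{C3}$$

Put $Z=\bigoplus_cZ_c$. Inserting $L+Q$ before $Z$ gives

$$\operatorname{Tr}[S\sqrt p\,Z\sqrt p]\le\|S\sqrt p\,L\|_2\,\|Z\sqrt p\|_2+\|\sqrt p\,Q^{1/2}\|_2\,\|Q^{1/2}Z\sqrt p\|_2\le d\sqrt{\epsilon/\theta}+d\theta^2 .$$

The last bound uses that $ZpZ$ is block-diagonal over cells. The right side is $O(\theta^2)$, so (C3) yields

$$\mathbb E\operatorname{Tr}[\Gamma\sqrt p\,Z\sqrt p]=O(\theta). \tag{C4}$$

### Step 3. An approximate commutator count

We now drop the superscript $\lambda$, and write $v^\circ(\alpha)$ for $v(\alpha)$ minus its expectation. If $Y$ acts on at most two environments, then

$$\|v^\circ(\alpha)^\dagger Y\Phi\|\le\|Y\|\big(\|v^\circ(\alpha)\Phi\|+4|\alpha|\big). \tag{C5}$$

Indeed, locality gives $\langle\Phi|[v(\alpha),v(\alpha)^\dagger]|\Phi\rangle\le|\alpha|^2$ and $\|[v(\alpha)^\dagger,Y]\|\le2\sqrt2\,|\alpha|\,\|Y\|$.

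Set $\eta=\theta^{1/6}$ and

$$w_k=\max\Big\{\eta,\ \Big(\tfrac12\sum_{a,b\in k}\|[v_k(a),v_k(b)]\Phi\|^2\Big)^{1/2}\Big\}=O(1).$$

Call $k$ *active* if $w_k>\eta$. Let $C:\mathcal X\to\mathcal X\otimes\mathcal H$ be block-diagonal, with vector-valued entries $[v_k(a),v_k(b)]\Phi/w_k$, and put $H_k=(C^\dagger C)_{kk}$. Summing (A4) over a basis of $\mathcal H$ gives $H_k\le I$. For active $k$, we have $\operatorname{Tr}H_k=2$.

Let $\Pi$ be the spectral projector of $w^{-1/2}\Gamma w^{-1/2}$ for the interval $[0,\eta^5]$, and let $R=I-\Pi$. The entries of $\Pi^TC\Pi$ are the vectors $[v(w^{-1/2}\Pi b),v(w^{-1/2}\Pi a)]\Phi$. Here each argument has norm at most $\eta^{-1/2}$ and variance at most $\eta^5$. Applying (C5) with $Y=[v_k(b),v_k(a)]/w_k$, we find $\langle Ca,\Pi^TC\Pi a\rangle=O(\eta)$ for $a\in k$. Consequently,

$$\|(\Pi^TC-CR)a\|^2=\|CRa\|^2-\|\Pi^TCa\|^2+O(\eta).$$

Sum over $a\in k$. We have $\sum_a\|CRa\|^2\le\operatorname{Tr}R_{kk}$, while antisymmetry gives $\sum_a\|\Pi^TCa\|^2=\operatorname{Tr}[H_k\Pi_{kk}]$. For active $k$, it follows that

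$$e_k:=\sum_{a\in k}\|(C-R^TC-CR)a\|^2+\operatorname{Tr}[(I-H_k)R_{kk}]\le2(\operatorname{Tr}R_{kk}-1)+O(\eta). \tag{C6}$$

On the other hand, with $s=\sqrt{pw}$, Lemma 1 gives

$$\sum_ks_k^2(\operatorname{Tr}R_{kk}-1)=\operatorname{Tr}[RsLs]-\operatorname{Tr}[\Pi sQs].$$

The first term on the right is at most $\eta^{-5}\operatorname{Tr}[\Gamma\sqrt p\,L\sqrt p]$, and has mean $O(\eta)$ by (C2). Inactive paths contribute at least $-\eta$ to the left side. By (C6), both $\sum_{k\text{ active}}s_k^2e_k$ and $\operatorname{Tr}[\Pi sQs]$ therefore have mean $O(\eta)$.

Hence $X=Rs-sQ=RsL-\Pi sQ$ satisfies $\mathbb E\|X\|_2^2=O(\eta)$. The blocks of $X+X^\dagger$ are $(s_k+s_l)(R-Q)_{kl}$. Thus

$$\|(R-Q)s\|_2\le2\|X\|_2,\qquad\|Qs-sQ\|_2\le3\|X\|_2. \tag{C7}$$

We collect the estimates in five random variables of $(k,\lambda)$:

$$g_1=\frac{\operatorname{Tr}[\Gamma\sqrt p\,Z_c\sqrt p]}{p_c},\qquad g_2=\frac{\operatorname{Tr}(L\sqrt p\,\Gamma\sqrt p\,L)_{kk}}{p_k},\qquad g_3=w_k\Big(e_k+\sum_{a\in k}|(R-Q)a|^2\Big),$$

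$$h_1=\frac{\operatorname{Tr}(LpL)_{kk}}{p_k},\qquad h_2=w_k\sum_l\frac{t_{kl}^2}{w_l}.$$

For inactive $k$ we set $g_3=0$. The means of $g_1,g_2,g_3$ tend to zero by (C4), (C2) and the preceding estimates. The mean of $h_1$ is at most $d^2$. The mean of $h_2$ is bounded because of (C7) and

$$\sum_{k,l}\frac{s_k^2t_{kl}^2}{w_l}\le2+\frac2\eta\|Qs-sQ\|_2^2 .$$

### Step 4. The limit at a typical path

The *local data* of $(k,\lambda)$ consist of the interactions and the environment state on the cell $c$, the operators $Q_c,Z_c$, the ratios $\pi_l=p_l/p_c$ for $l\in c$, and the five variables above. Their laws are tight, so we pass to a limit in law.

Almost surely in the limit, $g_1=g_2=g_3=0$ and $Z_c$ projects onto $\ker Q_c$. Also $\pi_k>0$ almost surely, since $\Pr[\pi_k\le t]\le2t$.

Fix such a point in the support of the limiting law. It is the limit of the local data of a sequence of choices $(k,\lambda)$. To prove (C1), it suffices to show that its channel $\mathcal A_k$ is random-unitary. Below, convergence refers to this sequence, and we pass to further subsequences freely. Let $\mathcal K$ be the support of the limiting state $\tau_k$.

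The condition $g_1=0$ says that, in the limit,

$$v(\sqrt\pi\,\alpha)\ \text{has zero variance for all }\alpha\in\ker Q_c. \tag{C8}$$

In particular, $v_k(a)$ acts as a scalar on $\mathcal K$ for $a\in\ker Q_{kk}$.

If the limiting $Q_{kk}$ has rank one, then $Q_{kk}=|U\rangle\langle U|$ with $U$ unitary, by (A1). The channel has Kraus operators $F$ and a multiple of $U^\dagger$, where $F$ is the mean of $V_k$ in the state $\tau_k$. Trace preservation makes $F$ a multiple of a unitary, and we are done.

Otherwise, the limiting $L_{kk}$ is invertible. For any $b\in\mathbb M_d$, the vector $\alpha=\sqrt{p/p_k}\,L\,L_{kk}^{-1}b$ has $k$-th component $b$. It is bounded because $h_1$ is bounded, and $v^\circ(\alpha)\Phi\to0$ because $g_2\to0$.

Call a bounded sequence of operators $Y$ *null* if it acts on $E_k$ and at most one other environment, and $Y\Phi\to0$. Then

$$Y\ \text{null}\quad\Longrightarrow\quad Y'=[v(\alpha),Y]\ \text{null}. \tag{C9}$$

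Indeed, $Y'$ is bounded and acts on the same environments. By (C5),

$$\|Y'\Phi\|^2=\langle v^\circ(\alpha)^\dagger Y'\Phi\,|\,Y\Phi\rangle-\langle Y'\Phi\,|\,Yv^\circ(\alpha)\Phi\rangle\to0 .$$

Taking $Y$ to be the projector onto $\mathcal K^\perp$ shows that $\mathcal K$ is invariant under the limiting $v_k(b)$. Since $\mathcal K$ is finite-dimensional, $V_k$ restricts to a *unitary* on $\mathbb C^d\otimes\mathcal K$. If its entries commute, Lemma 2 concludes the proof.

Suppose that they do not commute. Then $w_k$ is bounded away from zero, so $e_k\to0$ and $(R-Q)a\to0$ for $a\in k$. Hence $\operatorname{Tr}[(I-H_k)Q_{kk}]\to0$. Since $0\le H_k\le I$ and $\operatorname{Tr}H_k=2$, the limiting $Q_{kk}$ has rank two. Write it as $|B_0\rangle\langle B_0|+|B_1\rangle\langle B_1|$. On $\mathcal K$, Eq. (C8) gives

$$V_k=F\otimes I+B_0^\dagger\otimes x+B_1^\dagger\otimes y ,$$

where $x,y$ have zero mean and $z=[x,y]\ne0$.

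A finite-dimensional bipartite unitary of operator Schmidt rank at most three is, up to local unitaries, controlled by one of its two systems [20]. If the control is the environment, the channel is random-unitary.

Otherwise, after unitaries on the input and output of $M$, we have $V_k=\sum_j|j\rangle\langle j|\otimes u_j$. Since $I,x,y$ are independent, $F$, $B_0^\dagger$ and $B_1^\dagger$ are diagonal, with entries $f_j$, $\mu_j$ and $\nu_j$. Equation (A1) gives $|\mu_j|^2+|\nu_j|^2=1$.

Decompose the $*$-algebra generated by the $u_j$, which contains $x$ and $y$, into full matrix blocks. The state $\tau_k$ restricts to a mixture of faithful states on these blocks. The channel is thus a mixture of channels of the kind considered in Lemma 3. If $[[x,z],z]=0$, we are done.

### Step 5. The remaining case has a unique partner

Assume that $[[x,z],z]\ne0$. We show that path $k$ is coupled to exactly one other path, and deduce condition 2 of Lemma 3.

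Extend $z$ to $E_k$ as a commutator of limiting operators $v_k$. On $\mathcal K$, we have $[v_k(b),v_k(a)]=\omega(b,a)z$, where $\omega$ is an alternating form with kernel $\ker Q_{kk}$. Let $Z_0$ project onto this limiting kernel.

We may replace $R$ by $Q$ in the first term of $e_k$. Its off-diagonal blocks give $\sum_{l\ne k}r_l^2\to0$, where

$$r_l^2=\sum_{a\in k,\,b\in l}\Big\|\frac{[v_k(Q_{kl}b),v_k(a)]\Phi}{w_k}+\frac{[v_l(b),v_l(Q_{lk}a)]\Phi}{w_l}\Big\|^2 .$$

Moreover, $\sum_l\|Z_0Q_{kl}\|_2^2\le\operatorname{Tr}[Z_0Q_{kk}]\to0$, and $\sum_lt_{kl}^2/w_l$ is bounded because $h_2$ is.

Consider any set of paths other than $k$ on which $\sum_lt_{kl}^2$ is bounded away from zero. By Markov's inequality, it contains a path $l$ with $t_{kl}>0$ and

$$r_l=o(t_{kl}),\qquad\|Z_0Q_{kl}\|_2=o(t_{kl}),\qquad1/w_l=O(1).$$

For this path, some basis elements $a,b$ make $|\omega(Q_{kl}b,a)|/t_{kl}$ bounded away from zero. Dividing the corresponding term of $r_l$ by $\omega(Q_{kl}b,a)/w_k$ produces a null operator $z-z_l$, with $z_l$ acting on $E_l$.

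There cannot be two distinct such paths $l,l'$. Indeed, choose $\alpha$ in (C9) so that the limit of $v_k(\alpha_k)$ equals $x$ on $\mathcal K$, up to an additive scalar. Both $[v(\alpha),z-z_l]$ and $z-z_{l'}$ would be null. Their commutator is $[[v_k(\alpha_k),z],z]$, and would also be null, contrary to our assumption.

It follows that, if $l\neq k$ maximises $t_{kl}$, then $\sum_{m\ne k,l}t_{km}^2\to0$. Since $R$ is a projector, we also have $(Q-Q^2)_{kk}\to0$. Thus $t_{kl}^2$ tends to the limiting value of $\operatorname{Tr}[Q_{kk}-Q_{kk}^2]$, which is positive.

Let $\widetilde Q$ be the limiting compression of $Q$ to $\{k,l\}$. The positive operator $\widetilde Q-\widetilde Q^2$ vanishes on the $k$-th summand. The vectors $\widetilde Qa$, $a\in k$, therefore span a two-dimensional space on which $\widetilde Q$ is the identity. As $\operatorname{Tr}\widetilde Q=2$, the operator $\widetilde Q$ is a projector of rank two. From $Q^2\le Q$ we then get $\sum_{m\ne k,l}t_{lm}^2\to0$. Hence $\{k,l\}$ is eventually the cell $c$.

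Choose an orthonormal basis $(B_0,B_0')$, $(B_1,B_1')$ of the range of $Q_c$, whose first components are the $B_m$ above. By (A1), the matrix

$$\begin{pmatrix}B_0^\dagger&B_1^\dagger\\ B_0'^\dagger&B_1'^\dagger\end{pmatrix}$$

is unitary. Apply to path $l$ the same change of input basis as for path $k$. After a unitary on its output, we can take $B_0'^\dagger=-\operatorname{diag}(\bar\nu_j)$ and $B_1'^\dagger=\operatorname{diag}(\bar\mu_j)$.

Let $\Phi$ now purify the limiting state of the cell, and let $F'$ be the mean of $V_l$. Equation (C8) gives

$$\sqrt{\pi_l}\,(V_l-F')(|j\rangle\otimes\Phi)=\sqrt{\pi_k}\;|j\rangle\otimes a_j\Phi,\qquad a_j=\bar\mu_jy-\bar\nu_jx .$$

The right side is non-zero, so $\pi_l>0$. The unitary $V_l$ cannot change the marginal on $E_k$. With $a_j'=F'_{jj}+\sqrt{\pi_k/\pi_l}\;a_j$, this means

$$a_j'\,\tau_k\,a_j'^\dagger=\Big(1-\sum_{i\ne j}|F'_{ij}|^2\Big)\tau_k .$$

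The same identity holds for the induced state $\tau$ on each matrix block. Hence $\tau^{-1/2}a_j'\tau^{1/2}$ is a multiple of a unitary, and $\tau^{-1/2}a_j\tau^{1/2}$ is normal. Lemma 3 applies to every block. This proves (C1), and with it Theorem 2. ∎

## Appendix D: Proofs of Corollary 1 and Proposition 2

**Proof of Corollary 1.** Suppose that the capacity is at least $\log_2d-\gamma$. Let $B$ denote the output, $E$ the purifying environment, and $R$ a $d$-dimensional reference. The entanglement-assisted capacity bound [11] gives a pure input with $I(R:B)\ge2\log_2d-2\gamma$. Since $I(R:B)+I(R:E)=2S(R)$,

$$D(\rho_{RE}\,\|\,I/d\otimes\rho_E)=\log_2d+S(R)-I(R:B)\le2\gamma .$$

The purified distance between these two states is therefore at most $r=\sqrt{2\gamma\ln2}$. By Uhlmann's theorem, the input is within distance $r$ of a maximally entangled state, and some decoder brings the output within distance $r$ of that same state.

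The triangle inequality gives $1-\mathsf F\le4r^2\le6\gamma$. For small $\gamma$, this contradicts Theorem 2 with $\delta=\Delta(\mathcal A)/2$. ∎

**Proof of Proposition 2.** The evolution has the form $\mathcal A\otimes\mathcal I_P$ exactly when $V_k(\psi\otimes\Phi)$ is independent of $k$ for every $\psi$. Necessity follows because a path prepared in the uniform superposition must remain in that state. Sufficiency follows from (1).

For two paths, $V_2$ does not change the marginal on $E_1$, so neither does $V_1$. Hence the channel is catalytic.

Conversely, take a catalytic dilation $V_1$, and purify its environment state on $E_2$. The isometries $\psi\mapsto\psi\otimes\Phi$ and $\psi\mapsto V_1(\psi\otimes\Phi)$ induce the same channel to $E_1$. By uniqueness of Stinespring dilations, they are related by a partial isometry on $M\otimes E_2$. After enlarging $E_2$, it extends to the required unitary $V_2$.

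For $N\ge3$, the relation $v_1(a)\Phi=v_2(a)\Phi$ makes the support of $\tau_1$ invariant under all $v_1(a)$. Moreover,

$$[v_1(a),v_1(b)]\Phi=[v_1(a)-v_2(a),\,v_1(b)-v_3(b)]\Phi=0 .$$

Lemma 2 shows that the channel is random-unitary. The converse follows by giving all paths the same classical label [5]. ∎

## References

[1] D. K. L. Oi, Phys. Rev. Lett. **91**, 067902 (2003).

[2] J. Åberg, *Operations and single particle interferometry*, arXiv:quant-ph/0312132.

[3] N. Gisin, N. Linden, S. Massar and S. Popescu, Phys. Rev. A **72**, 012338 (2005).

[4] A. A. Abbott, J. Wechs, D. Horsman, M. Mhalla and C. Branciard, *Communication through coherent control of quantum channels*, arXiv:1810.09826.

[5] G. Chiribella and H. Kristjánsson, *Quantum Shannon theory with superpositions of trajectories*, arXiv:1812.05292.

[6] G. Chiribella *et al.*, *Indefinite causal order enables perfect quantum communication with zero capacity channels*, arXiv:1810.10457.

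[7] P. A. Guérin, G. Rubino and Č. Brukner, *Communication through quantum-controlled noise*, arXiv:1812.06848.

[8] H. Kristjánsson, W. Mao and G. Chiribella, *Witnessing latent time correlations with a single quantum particle*, arXiv:2004.06090.

[9] T. Scholak, F. Mintert and C. A. Müller, *Entanglement witnesses from single-particle interference*, arXiv:0710.0825.

[10] M. Gregoratti and R. F. Werner, J. Mod. Opt. **50**, 915 (2003).

[11] M. M. Wilde, *Quantum Information Theory* (Cambridge University Press, 2013).

[12] L. J. Landau and R. F. Streater, Linear Algebra Appl. **193**, 107 (1993).

[13] S. H. Lie and H. Jeong, Phys. Rev. Research **3**, 013218 (2021); S. H. Lie, J. Son, P. Boes, N. H. Y. Ng and H. Wilming, *Thermal operations from informational equilibrium* (2025).

[14] T. Ito, H. Kobayashi, D. Preda, X. Sun and A. C.-C. Yao, *Generalized Tsirelson inequalities, commuting-operator provers, and multi-prover interactive proof systems*, Proc. CCC (2008).

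[15] K. Dykema and K. Juschenko, Math. Scand. **109**, 225 (2011); U. Haagerup and M. Musat, Commun. Math. Phys. **303**, 555 (2011).

[16] A. Athavale, J. Operator Theory **23**, 339 (1990); see also B. Prunaru, Proc. Amer. Math. Soc. **135**, 3621 (2007).

[17] M.-D. Choi, Linear Algebra Appl. **10**, 285 (1975).

[18] C.-K. Li and B.-S. Tam, SIAM J. Matrix Anal. Appl. **15**, 903 (1994); F. Buscemi, G. Chiribella and G. M. D'Ariano, Phys. Rev. Lett. **95**, 090501 (2005).

[19] F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **342**, 47 (2016); P. Raghavendra and N. Tan, Proc. SODA (2012).

[20] L. Chen and L. Yu, *On the Schmidt-rank-three bipartite and multipartite unitary operator*, arXiv:1407.5464, Theorem 11; for rank two, S. M. Cohen and L. Yu, Phys. Rev. A **87**, 022329 (2013).
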